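# Population Size Analysis of Stochastic Diffusion Search in a Flickering Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Diffusion Search (SDS) is used on video, where the quality of every match changes from frame to frame. We ask how many agents it then needs. We answer this for independent, identically distributed frames in which the background scores are conditionally independent and the target's score is bounded away from zero and detectable on logarithmic average. With $M\le N$ agents on $N$ positions, a large cluster on the target lasts $M^{\gamma+o(1)}$ iterations, for an explicit exponent $\gamma$. For $M=N^\beta$, the long-run probability that the largest cluster marks the target tends to one if $\beta>1/(1+\gamma)$, and is $N^{\beta(1+\gamma)-1+o(1)}$ if $\beta<1/(1+\gamma)$. The exponent can be finite even when the target's score never changes, because one lucky background position can evict it. Halting at a small fixed threshold has a different critical exponent, so the search can be right at almost all times and still halt wrongly with probability tending to one. If agents skip most of their tests, any fixed power of $N$ suffices to mark a target whose mean score exceeds that of the background.

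## 1. Introduction

SDS was introduced by Bishop [2] and applied to tracking facial features in video by Grech-Cini [3]. Nasuto and Bishop [1] modelled it as a Markov chain. They proved that with an imperfect target the chain is ergodic and never satisfies the strong halting criterion. They argued that this lack of finality makes SDS adaptive, and that in practice clusters last long enough for the search to be stopped.

Their model uses the same test probabilities in every iteration. Later work on time complexity [4], resource allocation [5] and the weakest detectable match [6] does so too. In particular, Myatt, Bishop and Nasuto [6] found that a target with score $p$ supports a stable cluster against a homogeneous background with score $q$ when $p(2-q)>1$. The number of agents does not appear in this criterion. In video, however, even a motionless target has good and bad frames, and so does every other position. We call this *flicker*, and ask how large the population must be to withstand it.

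For the random frames defined in Section 3, we show that the critical population is
$$M=N^{1/(1+\gamma)},\qquad \gamma=\begin{cases}\theta,&\theta\le1,\\ \min(\theta,\,2\kappa-1),&\theta>1.\end{cases}$$
Here $\theta$ measures how rarely the target has a long run of bad frames, and $\kappa$ measures how rarely another position outscores it over a long run. We also find the critical population $N^{1/\omega}$ for halting at a small threshold.

The closest earlier results come from population dynamics. Lande [7] showed by diffusion approximation that environmental noise makes extinction times grow as a power of the population size. Prodhomme and Strickler [8] proved such a law for epidemics with a fixed number of types in a common random environment. Our $\theta$ is the analogue of their exponent, and negative powers of abundance are standard Lyapunov functions in that field. Danino and Shnerb [9] used matched asymptotics to obtain a power law for the fixation of one unfavourable mutant in a two-type model. The doubling of the exponent in our $2\kappa$ already appears there.

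In SDS the number of competing types is unbounded, each has its own fluctuations, and of order $M$ new ones enter in every iteration. The main task is to prove that no coalition or succession of them, with or without the target's own bad luck, removes the target faster than the formula for $\gamma$ allows. To our knowledge this lifetime law and the two population thresholds are new.

## 2. Stochastic Diffusion Search

Each agent points to a position. In the test phase it compares one random feature of the pattern with the current frame at that position. It becomes active if they agree and inactive otherwise. The probability of agreement is the *score* of the position. In the diffusion phase each inactive agent polls a random agent. It copies that agent's position if the agent is active, and otherwise draws a fresh uniform position. The agents at one position form a *cluster*. We call positions other than the target *rivals*.

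The following heuristic explains the exponents. If a fraction $i$ of the agents is inactive, a cluster is multiplied in one iteration by roughly its score times $1+i$. When no cluster is large, $i$ is close to $1-q$, where $q$ is the mean score of the rivals. The target can then be lost in two ways.

First, its own multipliers may shrink its cluster by a factor $M$. This happens at rate about $M^{-\theta}$.

Second, a rival may evict it. The factor $1+i$ is common to all clusters, so the ratio of two clusters follows the product of the ratios of their scores. A new rival must raise this ratio from $1/M$ to $M$, which has probability about $M^{-2\kappa}$. About $M$ rivals try in each iteration, giving rate $M^{1-2\kappa}$.

A lost target takes about $N/M$ iterations to find again. Comparing this with the lifetime $M^\gamma$ gives the threshold.

## 3. Model

The positions are $0,\dots,N-1$, the target is $0$, and there are $M$ agents, with $2\le M\le N$. Each iteration uses a new, independent frame, generated in two stages.

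1. A *scene* $\xi=(P,\nu)$ is drawn from a fixed law that does not depend on $M$ or $N$. Here $P$ is the target's score and $\nu$ is a probability distribution on $[0,1]$.
2. Given $\xi$, the rivals' scores $Q_s$ are drawn independently from $\nu$.

We put $Q_0=P$, write $Q$ for a generic rival score, and set $q=\int u\,d\nu(u)$ and $q_k=\int u^k\,d\nu(u)$. Except in Proposition 6, we assume
$$P\ge p_0>0\ \text{ almost surely},\qquad E\log\big(P(2-q)\big)>0. \tag{1}$$
For constant scores the second condition is the criterion of [6].

The state $X=(X_s)$ counts the agents at each position before the test. Given the frame, the numbers of active agents are independent, with $A_s\sim\mathrm{Bin}(X_s,Q_s)$. Put $i=1-\sum_sA_s/M$. The next state is $X'_s=A_s+B_s$, where $B$ is multinomial with $iM$ trials and cell probabilities
$$\pi_s=A_s/M+i/N .$$
This is the transition rule of [1], with the rivals recorded separately. Iteration $n$ starts from $X(n)$. The search is *correct* at iteration $n$, an event denoted by $G_n$, if $A_0(n)>A_s(n)$ for all $s\neq0$.

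**Definition 1. Exponents.** Let
$$\varphi(h)=E\big(P(2-q)\big)^{-h},\qquad \psi(k)=E(Q/P)^k,\qquad \chi(k)=E\big(Q(2-q)\big)^k,$$
where the powers are taken inside the expectations. Define
$$\theta=\sup\{h>0:\varphi(h)<1\},\quad \kappa=\sup\{k\ge1:\psi(k)<1\},\quad \omega=\sup\{k\ge1:\chi(k)<1\}.$$
Put $\gamma=\theta$ if $\theta\le1$ and $\gamma=\min(\theta,2\kappa-1)$ otherwise. The value $\infty$ is allowed, and $\kappa$ is used only when $\theta>1$.

All three functions are convex. By (1), $\theta>0$ and $Eq<1$. Since $q(2-q)\le1$, with equality only at $q=1$, we have $\chi(1)<1$ and $\psi(1)\le\varphi(1)$. Hence $\omega>1$, and $\kappa>1$ whenever $\theta>1$. On the range of its definition, each function is below $1$ before its exponent and above $1$ after it. It follows that $\gamma$ is finite exactly when $P(2-q)<1$ or $Q>P$ has positive probability.

**Definition 2. Threshold halting rule.** Fix $a\in(0,1)$ and $d\ge1$. The search stops as soon as some position has had more than $aM$ active agents in $d$ consecutive iterations, and returns such a position.

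This is the practical rule described in [1], without the upper boundary of its tolerance band.

**Notation and elementary estimates.** Constants $c,C>0$ may change from line to line. They depend only on the law of the frames and on parameters fixed in the argument. All estimates are for sufficiently large $M$. A prime denotes the value after one iteration from a given state.

For a binomial variable $Z$ with mean $m$, and for $k>1$, $\eta>0$ and $t>0$,
$$EZ^k\le(1+\eta)m^k+Cm,\qquad \Pr\{Z\le m-t\}\le e^{-t^2/2m}. \tag{2}$$
The second bound is Chernoff's. The first follows from $EZ^{\lceil k\rceil}\le Cm$ for bounded $m$ and $\|Z-m\|_k\le C\sqrt m$ for large $m$.

Given the frame and $A$, the mean of $B_s$ lies between $iA_s$ and $iA_s+M/N$. Minkowski's inequality and (2) therefore give, under the same conditioning,
$$\|X_s'\|_k\le(1+\eta)(1+i)A_s+C(A_s+M/N)^{1/k}. \tag{3}$$
Put $W=(\sum_{s\ne0}X_s^k)^{1/k}$, so that $\max_{s\neq0}X_s\le W\le M$. Summing (3) and (2) over the rivals, with $\eta$ adjusted, gives
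$$E[W'^k\mid\text{frame},A]\le(1+\eta)(1+i)^k\sum_{s\ne0}A_s^k+CM, \tag{4}$$
$$E\Big[\sum_{s\ne0}A_s^k\,\Big|\,\xi\Big]\le(1+\eta)q_kW^k+CM. \tag{5}$$

Call a state *$\delta$-diffuse* if $\max_sX_s\le\delta M$, including $s=0$. In such a state
$$E\big[\,|i-(1-q)|\ \big|\ \xi\big]\le2\sqrt\delta. \tag{6}$$
Indeed, given $\xi$ the $A_s$ are independent. The mean of $i$ is within $X_0/M\le\delta$ of $1-q$, and its variance is at most $\sum_sX_s^2/M^2\le\delta$.

## 4. Convergence of Stochastic Diffusion Search under Flicker

We first bound the lifetime of the target's cluster from both sides, and then deduce the population thresholds. Write
$$\bar X_0=\max(X_0,1),\qquad U=(M/\bar X_0)^h,\qquad D=W/\bar X_0 .$$

Fix $0<h<\gamma$, with $h>1$ if $\theta>1$. We can choose $g$ and $k$ such that
$$k>1,\qquad 0<g\le\min(h,k),\qquad \sigma:=g(2-1/k)-h>0,\qquad r:=E\big[P^{-g}q_k^{g/k}\big]<1 .$$
If $\theta>1$, take $g=k$ strictly between $(h+1)/2$ and $\min(h,\kappa)$. Then $r=\psi(k)<1$. If $\theta\le1$, take $g=h$ and $k$ close to $1$. As $k\downarrow1$, $r$ tends to $E(q/P)^h\le\varphi(h)<1$.

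**Lemma 1.** *Let $V_K=U+KM^{h-g}D^g$. There are constants $L,K_0,C$ and $\lambda<1$ such that*
$$EV_K'\le\lambda V_K+C$$
*whenever $X_0\ge L$ and $K_0\le K\le M^{\sigma/2}$.*

**Proof.** For small $\eta>0$, let $\Gamma$ be the event $X_0'\ge(1-\eta)(1+i)PX_0$. It holds if $A_0\ge(1-\eta/2)PX_0$ and $B_0\ge(i-\eta/2)A_0$. By (2),
$$\Pr(\Gamma^c)\le2e^{-cX_0}.$$

*The rivals.* On $\Gamma$ we have $D'\le\big((1-\eta)PX_0\big)^{-1}W'/(1+i)$. By (4) and (5),
$$E\big[(W'/(1+i))^k\mid\xi\big]\le(1+\eta)^2q_kW^k+CM .$$
The function $u^{g/k}$ is concave and subadditive, so
$$E[D'^g;\Gamma]\le(1+\eta)^2(1-\eta)^{-g}\,r\,D^g+CM^{g/k}X_0^{-g}.$$

On $\Gamma^c$ we use $D'\le W'$. The event $\Gamma$ is determined by the frame, $A$ and $B_0$. Condition on these. If $i=0$ then $B=0$. Otherwise each $B_s$ with $s\ne0$ is binomial with mean at most $iM\pi_s/(1-\pi_0)$. Since $1-\pi_0\ge i(1-1/N)\ge i/2$, this mean is at most $2(X_s+M/N)$. By (2), the conditional mean of $W'^k$ is at most $C(W^k+M)$. Therefore
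$$E[D'^g;\Gamma^c]\le Ce^{-cX_0}(W^g+M^{g/k}).$$
Taking $\eta$ small and then $L$ large, we obtain for some $\rho<1$
$$ED'^g\le\rho D^g+CM^{g/k}X_0^{-g}. \tag{7}$$

*The target.* On $\Gamma$ we have $U'\le\big((1-\eta)P(1+i)\big)^{-h}U$, and always $U'\le X_0^hU$. Hence $EU'\le CU$. In a $\delta$-diffuse state, (6) improves this to
$$EU'\le\Big[(1-\eta)^{-h}\big(\varphi(h)+C\sqrt\delta\big)+2X_0^he^{-cX_0}\Big]U .$$
As $\varphi(h)<1$, we can choose $\eta,\delta,L$ and $\rho<1$ so that the bracket is at most $\rho$ and (7) still holds.

If the state is not $\delta$-diffuse, there are two possibilities. Either $X_0>\delta M$, and then $U\le\delta^{-h}$. Or $W>\delta M$, and then
$$U\le M^{h-g}(M/X_0)^g\le\delta^{-g}M^{h-g}D^g .$$
In every case, for some constant $C_1$,
$$EU'\le\rho U+C+C_1M^{h-g}D^g. \tag{8}$$

*Combination.* Add $KM^{h-g}$ times (7) to (8). The last term of (7) contributes
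$$CKM^{-\sigma}(M/X_0)^g\le CM^{-\sigma/2}U .$$
The claim follows with $\lambda=(1+\rho)/2$ and $K_0=2C_1/(1-\rho)$. ■

**Proposition 1.** *With $h,g,L$ as above, let $\tau$ be the first time that $X_0<L$. From any state with $X_0\ge\ell\ge L$,*
$$\Pr\{\tau\le n\}\le C\ell^{-g}+CnM^{-h}. \tag{9}$$
*Moreover, for $n\ge C\log M$ and $\delta>0$,*
$$\Pr\{\tau>n,\ X_0(n)\le\delta M\}\le C\delta^h,\qquad \Pr\{\tau>n,\ G_n^c\}\le CM^{-c}. \tag{10}$$
*The constants do not depend on $\ell$, $n$ or $\delta$.*

**Proof.** Take $V=V_{K_0}$. Then $V(0)\le CM^h\ell^{-g}$ and $V(\tau)\ge(M/L)^h$. Lemma 1 gives $EV(n\wedge\tau)\le V(0)+Cn$, and (9) follows.

Now take $V=V_K$ with $K=M^{\sigma/2}$. Iterating Lemma 1 gives
$$E[V(n);\tau>n]\le\lambda^nV(0)+C,$$
which is bounded for $n\ge C\log M$. Markov's inequality gives the first part of (10). It also shows that on $\{\tau>n\}$, outside an event of probability $CM^{-c}$, we have $X_0(n)\ge\sqrt M$ and $D(n)\le p_0/4$. In such a state (2) gives
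$$A_0\ge p_0X_0/2>W\ge\max_{s\ne0}A_s,$$
except with probability $e^{-c\sqrt M}$. ■

This bound holds for every arrangement of the rivals. For the converse we use the same quantities $U$ and $D$ with exponents on the other side of the critical values, where they grow in expectation.

**Lemma 2.** *Let $F$ be a function of the state with values in $[0,F^*]$. Suppose that $EF'\ge\lambda F$ on a set $\Omega$ of states, with $\lambda>1$. Let $\zeta$ be the exit time from $\Omega$. If $\lambda^nF(0)\ge2F^*$, then $E[F(\zeta);\zeta\le n]\ge F(0)/2$.*

**Proof.** The process $\lambda^{-(m\wedge\zeta)}F(m\wedge\zeta)$ is a submartingale. Hence $F(0)\le\lambda^{-n}F^*+E[F(\zeta);\zeta\le n]$. ■

**Proposition 2.** *Let $h>\gamma$. From any state, $X_0$ reaches $0$ within $C\log M$ iterations with probability at least $cM^{-h}$.*

**Proof.** Since $\gamma<\infty$, the event $P<1$ has positive probability. If $X_0<L$ for a constant $L$, all agents at the target fail with probability at least $E(1-P)^L>0$. No agent then draws the target with probability at least $(1-1/N)^M\ge1/4$. It is therefore enough to reach $X_0<L$ for some constant $L$. One of the following two cases applies.

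*Case 1: $h>\theta$.* Put $x=X_0/M$. Conditional independence and $E[A_0^2\mid\xi]\ge(PX_0)^2$ give
$$E[X_0'\mid\xi]\le X_0P\big(2-xP-(1-x)q\big)+1. \tag{11}$$
Let $\Omega=\{L\le X_0\le\delta M\}$. Given $\eta>0$, take $\delta$ small and $L$ large. On $\Omega$, (11) then gives $E[\bar X_0'\mid\xi]\le(1+\eta)X_0P(2-q)$. By Jensen's inequality,
$$EU'\ge(1+\eta)^{-h}\varphi(h)\,U,$$
and the factor exceeds $1$ for small $\eta$.

Start in $\Omega$ with $X_0\le\delta'M$, where $\delta'=4^{-1/h}\delta$. Lemma 2 with $F=U$ and $n=\lceil C\log M\rceil$ gives
$$2\delta^{-h}\le\delta^{-h}+M^h\Pr\{\zeta\le n,\ X_0(\zeta)<L\}.$$
This is the required bound for such starting states.

It remains to reach $X_0\le\delta'M$. As $\theta<\infty$, there are $b<1$ and a set of scenes of positive probability on which both $P(2-q)\le b$ and $P(2-P)\le b$. Conditional on $t$ successive scenes from this set, (11) gives $EX_0(t)\le b^tM+t$. For a large fixed $t$, Markov's inequality shows that $X_0(t)\le\delta'M$ with probability at least $c$.

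*Case 2: $\theta>1$ and $h>2\kappa-1$.* Put $k=(h+1)/2>\kappa$, and let $k^*$ be the conjugate exponent. Condition on the frame and $A$. For $s\ne0$, Hölder's inequality and (3) give
$$(1+i)A_s\le EX_s'\le\|X_s'/\bar X_0'\|_k\,\|\bar X_0'\|_{k^*},$$
$$\|\bar X_0'\|_{k^*}\le(1+i)\big((1+2\eta)A_0+C\big).$$
The factor $1+i$ cancels. Given the frame, $A_s$ and $A_0$ are independent, so Jensen's inequality applies to each:
$$E\big[(X_s'/\bar X_0')^k\mid\text{frame}\big]\ge\frac{(Q_sX_s)^k}{\big((1+2\eta)PX_0+C\big)^k}.$$
For $X_0\ge L$ with $L$ large, summing over $s$ and averaging over the frame gives
$$ED'^k\ge(1+3\eta)^{-k}\psi(k)\,D^k .$$
The factor again exceeds $1$ for small $\eta$.

Suppose that $X_0\le(1-c)M$ initially. Then $D^k\ge(M-X_0)/M^k\ge cM^{1-k}$, while always $D^k\le M^k$. Apply Lemma 2 with $F=D^k$ and $\Omega=\{X_0\ge L\}$. It shows that $X_0<L$ is reached within $C\log M$ iterations with probability at least $cM^{1-2k}=cM^{-h}$.

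Finally, if $X_0\ge M/2$, then $Ei\ge(1-EP)/2>0$. The expected number of fresh draws that miss the target is $M(1-1/N)Ei^2\ge cM$. This number is at most $M$, so $X_0'\le(1-c/2)M$ with probability at least $c/2$. ■

Let $T$ be the first time that $X_0=0$. Applying Proposition 2 in successive blocks gives, for $h>\gamma$ and every initial state,
$$\Pr\{T>n\}\le(1-cM^{-h})^{\lfloor n/(C\log M)\rfloor}. \tag{12}$$

**Proposition 3. Lifetime of the target's cluster.** *Assume (1). If $M\le N$ and $X_0(0)\to\infty$, then $\log T/\log M\to\gamma$ in probability.*

**Proof.** Use (9) with $\ell=X_0(0)$ and $h\uparrow\gamma$. If $\gamma<\infty$, use (12) with $h\downarrow\gamma$. ■

We next compare this lifetime with the time needed to find the target.

**Lemma 3.** *For each fixed $\ell$, from any state, $X_0\ge\ell$ is reached within $\ell$ iterations with probability at least $c_\ell M/N$.*

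**Proof.** Suppose $X_0=j<\ell$. The number of agents that fail at rivals has mean $(M-j)(1-Eq)$, so it exceeds $cM$ with probability at least $c$. Independently of this, given $\xi$, all $j$ agents at the target pass with probability at least $p_0^\ell$. On these two events, $B_0\ge1$ with probability at least $1-\exp\{-c(j+cM/N)\}$. Thus $X_0$ increases with probability at least $cM/N$ if $j=0$, and at least $c$ if $j\ge1$. Multiplying these bounds proves the lemma. ■

**Proposition 4. Critical population.** *Assume (1). Let $N\to\infty$ with $M\le N$ and $\log M/\log N\to\beta\in(0,1]$. Let $n/(N/M+\log M)\to\infty$. The following hold uniformly in the initial state.*

*(a) If $\beta>1/(1+\gamma)$, then $\Pr(G_n)\to1$.*

*(b) If $\beta<1/(1+\gamma)$, then both $\Pr(G_n)$ and $\Pr\{X_0(n)\ge1\}$ equal $N^{\beta(1+\gamma)-1+o(1)}$.*

**Proof.** (a) Choose $h<\gamma$, as in Lemma 1, with $\beta(1+h)>1$. Then choose $m\le n$ with $N/M+\log M=o(m)$ and $m=o(M^h)$. Restart the chain at time $n-m$. For fixed $\ell\ge L$, Lemma 3 shows that $X_0\ge\ell$ is reached in the next $m/2$ iterations with probability $1-o(1)$. The strong Markov property and Proposition 1 then give $\Pr(G_n^c)\le C\ell^{-g}+o(1)$. Let $\ell\to\infty$.

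(b) For the lower bound, take $h<\gamma$ as in Lemma 1 and $m=\lfloor M^h/\log M\rfloor$. Then $m=o(N/M)$, so $m\le n$. Fix $\ell$ so that $C\ell^{-g}\le1/4$ in (9), and restart at time $n-m$. The level $\ell$ is reached within $m/2$ iterations with probability at least $cmM/N$. After that, $G_n$ has probability at least $1/2$ by Proposition 1. Hence
$$\Pr(G_n)\ge cM^{1+h}/(N\log M).$$

For the upper bound, take $h>\gamma$ with $\beta(1+h)<1$. If $X_0(n)\ge1$, then either $T>n$ or there is a last time $j<n$ at which $X_0(j)=0$. An empty target is entered in one iteration with probability at most $M/N$. Summing over $j$ and using (12) gives
$$\Pr(G_n)\le\Pr\{X_0(n)\ge1\}\le\Pr\{T>n\}+CM^{1+h}(\log M)/N .$$
Since $n\ge N/M\ge M^hN^{c}$, the first term on the right decays faster than any power of $N$. Let $h\to\gamma$ in both bounds. ■

Because the initial state is arbitrary, Proposition 4 applies to every stationary distribution. It also applies to a target that jumps to new positions at prescribed times, with $n$ counted from the last jump. Below the critical population, the target is with high probability not held by even one agent.

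Halting is a different problem, because it must avoid false alarms during the whole time before the target is found.

**Proposition 5. Critical population for halting.** *Assume (1), and let $M,N,\beta$ be as in Proposition 4, with $\beta\ne1/\omega$. Start the agents at independent uniform positions, and fix $d$. There is $a_0>0$, depending on $\beta$, $d$ and the law of the frames, such that the following holds for each fixed $a\in(0,a_0)$. With probability tending to one, the threshold halting rule returns the target if $\beta>1/\omega$, and returns a rival if $\beta<1/\omega$.*

**Proof.** *Suppose $\beta>1/\omega$.* Choose $k$ with $1/\beta<k<\omega$. We have $(1+i)^k\le(2-q)^k+C|i-(1-q)|$ and $\sum_{s\ne0}A_s^k\le W^k$. In a $\delta$-diffuse state, (4)–(6) therefore give
$$EW'^k\le\big((1+\eta)^2\chi(k)+C\sqrt\delta\big)W^k+CM\le W^k+CM \tag{13}$$
for small $\eta$ and $\delta$.

Let $T_1$ be the first time that $X_0>\delta M$. Decrease $\delta$ if necessary so that $C\delta^h\le1/4$ in (10). By Lemma 3 and Proposition 1, from any state $T_1\le C\log M$ with probability at least $cM/N$. Consequently $T_1\le m:=\lceil(N/M)\log^2M\rceil$ with probability tending to one.

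Put $a_0=(p_0/2)^d\delta$, and let $T_2$ be the first time that $W>aM$. Before $T_1\wedge T_2$ the state is $\delta$-diffuse. Also $EW(0)^k\le CM$ by (2). Stopping (13) gives
$$\Pr\{T_2\le T_1\wedge m\}\le CmM/(aM)^k=O(NM^{-k}\log^2M)\to0 .$$
So, with probability tending to one, no rival exceeds $aM$ agents up to and including time $T_1$. By (2), with probability tending to one, at least a fraction $p_0/2$ of the target's agents pass in each of the iterations $T_1,\dots,T_1+d-1$. The target then satisfies the rule by iteration $T_1+d-1$, before any rival can.

*Suppose $\beta<1/\omega$.* Choose $k$ with $\omega<k<1/\beta$. In a $\delta$-diffuse state, $A_0+A_s\le2\delta M$ for each rival $s$. Given $\xi$, the remaining active counts are independent of $(Q_s,A_s)$ and have total mean at most $qM$. Hence
$$E[X_s'\mid\xi,Q_s]\ge Q_sX_s(2-q-2\delta).$$
Jensen's inequality gives $EW'^k\ge(1-2\delta)^k\chi(k)W^k$, and the factor exceeds $1$ for small $\delta$. In a diffuse state $M/2\le W^k$, and always $W^k\le M^k$. By Lemma 2, from any state some cluster exceeds $\delta M$ within $C\log M$ iterations with probability at least $M^{1-k}/4$.

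Choose $b\in(0,p_0]$ with $\Pr\{Q\ge b\}>0$, which is possible because $\omega<\infty$. Put $a_0=(b/2)^d\delta$. With probability at least $c$, that cluster has score at least $b$ in the next $d$ frames and, by (2), satisfies the rule. The search therefore stops by iteration $m=\lceil M^{k-1}\log^2M\rceil$ with probability tending to one. The probability that any agent has pointed to the target by then is at most $(m+1)M/N\to0$. ■

Suppose that $P$ and $\nu$ are constant and $\kappa<\infty$. Then $\theta=\infty$, and (1) gives $\chi(\kappa)>\psi(\kappa)=1$, so $\omega<\kappa$. The critical population $N^{1/\omega}$ for halting is then larger than the square of the critical population $N^{1/(2\kappa)}$ for being correct.

Finally, the formula for $\gamma$ suggests a remedy. Call the search *$\varepsilon$-patient* if each agent, independently in each iteration, performs its test with probability $\varepsilon$ and is otherwise declared active. This is close to the "secret optimist" agents which, as we recall, were introduced in [3].

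**Proposition 6.** *Replace (1) by the single assumption $EP>EQ$, allowing $P\in[0,1]$. For every $\beta\in(0,1]$ there is a fixed $\varepsilon>0$ such that, with $M,N,n$ as in Proposition 4, the $\varepsilon$-patient search satisfies $\Pr(G_n)\to1$.*

**Proof.** The patient search is ordinary SDS with scores $P_\varepsilon=1-\varepsilon(1-P)\ge1-\varepsilon$ and $Q_\varepsilon=1-\varepsilon(1-Q)$. Uniformly over frames,
$$P_\varepsilon(2-q_\varepsilon)=1+\varepsilon(P-q)+O(\varepsilon^2),\qquad Q_\varepsilon/P_\varepsilon=1-\varepsilon(P-Q)+O(\varepsilon^2).$$
Fix $h=1+1/\beta$. For the new scores, both $\varphi(h)$ and $\psi(h)$ equal $1-h\varepsilon(EP-EQ)+O(\varepsilon^2)$, which is below $1$ for small $\varepsilon$. Jensen's inequality then gives (1). Also $\gamma\ge h$, so Proposition 4(a) applies. ■

## Numerical Examples

Take the parameters of [1], but let the disturbances be scattered afresh in each frame. The target has constant score $1-p^-$. Each rival has score $p^+$ with probability $p_d$ and score $0$ otherwise. Suppose that $(1-p^-)(2-p_dp^+)>1$ and $p^+>1-p^-$. The critical exponents for correctness and for halting are then
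$$\frac1{1+\gamma}=\frac{\log\big(p^+/(1-p^-)\big)}{2\log(1/p_d)},\qquad \frac1\omega=\frac{\log\big(p^+(2-p_dp^+)\big)}{\log(1/p_d)} .$$

The table is computed from Definition 1 and does not report simulations. An entry $0$ means that every positive power of $N$ suffices.

| Target score | Rival score | $1/(1+\gamma)$ | $1/\omega$ |
|---|---|---|---|
| 0.6 | 0.27 | 0 | 0 |
| 0.6 | 0.9 with probability 0.3, else 0 | 0.168 | 0.368 |
| 0.7 | 0.6 with probability 0.3, else 0 | 0 | 0.073 |
| 1 with probability 0.8, else 0.25 | 0 | 1/3 | 0 |

The first two rows have the same $P$ and $q$, so the criterion of [6] cannot distinguish them. In the second row with $M=N^{1/4}$, the search is correct at almost all times, yet halting at a small threshold returns a rival with probability tending to one. In the third row no rival ever outscores the target, but halting still requires a power of $N$. In the last row there are no false positives and the target's mean score is 0.85, yet keeping it requires about $N^{1/3}$ agents.

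## Conclusion

In the flickering search spaces considered here, the adaptivity of SDS depends on the size of the population. The target is lost either through its own bad frames or through one lucky rival, and no other mechanism changes the exponent. The critical population is $N^{1/(1+\gamma)}$ for marking the target and $N^{1/\omega}$ for halting on it at a small threshold. Either can be the larger. Testing less often makes the first exponent as small as desired.

We have not determined the factors hidden in $N^{o(1)}$, the behaviour at the critical exponents, or the behaviour of the halting rule at large thresholds. Real video also has correlations between successive frames and between overlapping windows, which the present model leaves out.
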